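# A Zero-Sum Identity for Unconstrained Convex Duals of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang proved that a minimizer of a log-sum-exp function with a small enough parameter yields ε-optimal primal and dual solutions of a linear program in Karmarkar's standard form, provided the program has a positive feasible solution. We obtain his theorem from one remark: at the minimizer, $n$ numbers of the form $te^{-t}$ add up to zero, and none exceeds $1/e$. The proof needs no entropy, no perturbed primal program and no strong duality theorem. The same lines give the best possible constant in the error bound for every number of variables $n\ge3$.

## 1 Introduction

Entropic perturbation of linear programs has been studied steadily [1, 2, 5, 12] since Fang [4] applied it to Karmarkar's standard form [8]. His main result [4, Theorem 3] concerns a program with $n$ variables and a positive feasible solution. It says that one unconstrained convex minimization, with parameter $\mu<e\varepsilon/n$, produces an ε-optimal primal-dual pair. His proof computes the conjugate of the perturbed objective, invokes Fenchel duality, and estimates an entropy term and a log-sum-exp term.

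Shorter arguments are now available. Weed's two-line comparison [12, Proposition 1], for which he also credits [5], bounds the primal error of the perturbed optimum, but does not treat the dual solution. The simplest complete route we know from the literature combines the usual gradient formula [1] with the entropy estimate for Gibbs averages, written out recently in [7, Lemma 3]. It avoids Fenchel duality but keeps both of Fang's terms.

Here we keep the gradient formula and remove both terms. The optimality condition gives an identity $\sum_j t_je^{-t_j}=0$, and the theorem follows by moving one summand to the other side. The resulting constant, $W((n-1)/e)$ with $W$ the Lambert function, is already known for softmax averages in logit pricing [10] and in the analysis of self-attention [9]; see also [11, Lemma 1] for a weaker bound. Subtracting an average to clear its denominator is likewise a familiar device in fractional programming [3] and logit pricing [6]. Our contribution is to use it in place of the whole entropy argument.

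Section 2 fixes the notation, and Section 3 describes the unconstrained program. Section 4 proves the theorem. Section 5 shows that the constant is attained, and Section 6 compares the proofs.

## 2 Linear Program and Its Dual

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $c\in\mathbb R^n$. No assumption is made on the rank of $A$. The linear program and its dual are

$$
\text{(P)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=0,\quad \sum_{j=1}^n x_j=1,\quad x\ge0,
$$

$$
\text{(D)}\qquad \max\ z_{m+1}\quad\text{s.t.}\quad a_j^Tz+z_{m+1}\le c_j,\quad j=1,\dots,n,
$$

where the dual variable is $w=(z,z_{m+1})\in\mathbb R^m\times\mathbb R$. A feasible solution of either program is *ε-optimal* if its objective value differs from that program's optimal value by less than $\varepsilon$.

Any feasible $x$ and $w$ satisfy

$$
c^Tx-z_{m+1}=\sum_{j=1}^n x_j\,(c_j-a_j^Tz-z_{m+1})\ge0. \tag{1}
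$$

Hence both optimal values lie between $z_{m+1}$ and $c^Tx$. If the gap (1) is less than $\varepsilon$, then $x$ and $w$ are both ε-optimal.

## 3 Unconstrained Program $(D_\mu)$

For $\mu>0$, Fang's program is

$$
(D_\mu)\qquad \min_{z\in\mathbb R^m}\ F(z)=\mu\log\sum_{j=1}^n\exp\big[(a_j^Tz-c_j)/\mu\big].
$$

From an optimal solution $z^*$ he forms the vector $x^*$ with

$$
x_j^*=\frac{\exp[(a_j^Tz^*-c_j)/\mu]}{\sum_{k=1}^n\exp[(a_k^Tz^*-c_k)/\mu]},\qquad j=1,\dots,n, \tag{2}
$$

and the vector

$$
w^*=(z^*,z^*_{m+1}),\qquad z^*_{m+1}=\min_j\,(c_j-a_j^Tz^*). \tag{3}
$$

These are his formulas (26) and (27). We record two standard facts, whose analogues for standard-form programs appear in [1].

**Observation 1:** The vectors $x^*$ and $w^*$ are feasible for (P) and (D). Indeed, the entries of $x^*$ are positive and sum to 1, and differentiation gives $Ax^*=\nabla F(z^*)=0$. The constraints of (D) hold by (3).

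**Observation 2:** Program $(D_\mu)$ has an optimal solution if and only if (P) has a feasible solution $\bar x>0$, which is Fang's interior-point assumption.

Observation 1 gives necessity. For sufficiency, we must minimize $\Phi(s)=\sum_j e^{-s_j/\mu}$ over the affine space $S=\{c-A^Tz: z\in\mathbb R^m\}$. The set $\{s\in S:\Phi(s)\le\Phi(c)\}$ is closed and nonempty. On it, every $s_j$ is at least $-\mu\log\Phi(c)$. Since $\bar x^Ts=\bar x^Tc$ is constant and $\bar x>0$, every $s_j$ is also bounded above. The set is therefore compact, and the minimum is attained.

Observation 2 only guarantees that $z^*$ exists. The estimate below does not use it.

## 4 ε-Optimal Pair

Let $z^*$ solve $(D_\mu)$. Write the gap as $c^Tx^*-z^*_{m+1}=\mu g$, so that $g\ge0$ by (1) and Observation 1. Define

$$
t_j=(c_j-a_j^Tz^*-c^Tx^*)/\mu,\qquad j=1,\dots,n. \tag{4}
$$

Since $Ax^*=0$ and $\sum_jx_j^*=1$, we have $\sum_j t_jx_j^*=0$. By (2), the $x_j^*$ are proportional to the $e^{-t_j}$. Hence

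$$
\sum_{j=1}^n t_je^{-t_j}=0. \tag{5}
$$

By (3), the smallest $t_j$ equals $-g$, so one summand in (5) is $-ge^{g}$. Each of the other $n-1$ summands is at most $1/e$, because $t\le e^{t-1}$ for every real $t$. Therefore

$$
g\le ge^{g}\le\frac{n-1}{e}. \tag{6}
$$

If $\mu<e\varepsilon/n$, the gap $\mu g$ is thus less than $\varepsilon$. This completes the proof of Fang's theorem, which we now state.

**Theorem 1 (Fang):** *Let $\varepsilon>0$ and $0<\mu<e\varepsilon/n$, and suppose that (P) has a positive feasible solution. Then $(D_\mu)$ has an optimal solution. For every optimal solution $z^*$, the vector $x^*$ in (2) is ε-optimal for (P), the vector $w^*$ in (3) is ε-optimal for (D), and*

$$
0\le c^Tx^*-z^*_{m+1}<\varepsilon .
$$

Inequality (6) says more than we have used.

**Observation 3:** Let $n\ge2$, and let $\omega_n=W((n-1)/e)$ be the positive root of $\omega e^{\omega}=(n-1)/e$. The function $te^t$ increases on $[0,\infty)$, so (6) gives $g\le\omega_n$. For every $\mu>0$ and every optimal solution $z^*$ of $(D_\mu)$, we therefore have

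$$
0\le c^Tx^*-z^*_{m+1}\le\mu\,\omega_n. \tag{7}
$$

Consequently, Theorem 1 holds on the larger range $0<\mu<\varepsilon/\omega_n$. The constant $\omega_n$ is smaller than Fang's $n/e$. It is also smaller than the usual entropy constant $\log n$, since $(\log n)e^{\log n}=n\log n>(n-1)/e$.

## 5 An Extremal Example

We enlarge and rescale the three-variable example of [4, Section 5]. For $n\ge3$ and $\gamma>0$, take

$$
\min\ -\gamma x_n\quad\text{s.t.}\quad x_1-x_2=0,\quad\sum_{j=1}^nx_j=1,\quad x\ge0.
$$

The uniform vector is a positive feasible solution, and the optimal value is $-\gamma$. For any $\mu>0$,

$$
F(z)=\mu\log\big(e^{z/\mu}+e^{-z/\mu}+n-3+e^{\gamma/\mu}\big).
$$

Thus $z^*=0$ and $w^*=(0,-\gamma)$. By (2), the gap and the primal error both equal

$$
\gamma(1-x_n^*)=\frac{\gamma\,(n-1)}{n-1+e^{\gamma/\mu}}. \tag{8}
$$

Now choose $\gamma=\mu(1+\omega_n)$. Then $e^{\gamma/\mu}=(n-1)/\omega_n$, and (8) becomes

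$$
\frac{\mu(1+\omega_n)}{1+1/\omega_n}=\mu\,\omega_n .
$$

So (7) is attained for every $n\ge3$ and every $\mu>0$. In particular, whenever $\mu\ge\varepsilon/\omega_n$, there is a program with $n$ variables for which $x^*$ is not ε-optimal.

## 6 Concluding Remarks

The proof in [4] and the shorter Gibbs argument both pass through the formula

$$
c^Tx^*-z^*_{m+1}=-\mu\sum_{j=1}^n x_j^*\log x_j^*-\mu\log\sum_{j=1}^n e^{-r_j/\mu}, \tag{9}
$$

where $r_j=c_j-a_j^Tz^*-z^*_{m+1}$. Fang derives it from the duality between $(D_\mu)$ and an entropy-perturbed primal program. The Gibbs argument derives it by taking logarithms in (2) and averaging. Each must then bound the entropy from above and the normalizing sum from below. For $n\ge2$ these two estimates are never tight together, so neither proof reaches the constant $\omega_n$.

In Section 4 the normalizing sum cancels, because the right side of (5) is zero, and the entropy never appears. Formula (9) and its two estimates are replaced by (5) and the single inequality $t\le e^{t-1}$. The Gibbs argument is already short, so the saving over it lies mainly in the number of ingredients. The remaining estimate is an equality in the example of Section 5, which is why the optimal constant needs no further work.
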